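# A Short Proof of the Hierarchical Graph Cut Bounds for Semi-Metric MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Kumar and Koller that hierarchical $st$-MINCUT moves approximate metric labeling within a factor of $O(\log H)$, and semi-metric labeling within $O((\gamma\log H)^2)$. Here $H$ is the number of labels and $\gamma$ measures the failure of the triangle inequality. We give a short, self-contained proof, which divides the energy among the variables and telescopes each variable's share along a path. Unlike earlier analyses, it does not need the subproblems to form a tree. Besides covering the original algorithm, it therefore gives a deterministic guarantee with no tree embedding, derandomization or learned mixture. For $N$ variables, this guarantee is the stronger bound $O(\gamma\log\min\{N,H\})$.

## 1 Introduction

A Markov random field (MRF) assigns an energy to each labeling of a set of variables, and *maximum a posteriori* (MAP) estimation asks for a labeling of least energy. In semi-metric labeling, each variable pays for its own label, and neighboring variables pay in proportion to the distance between their labels. The problem is NP-hard, and large instances are usually handled by move making algorithms based on $st$-MINCUT.

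Kumar and Koller [14, Theorem 5.3] showed that move making attains an approximation bound of $O(\log H)$ for metrics and $O((\gamma\log H)^2)$ for semi-metrics. Their route has five parts:

1. an analysis of hierarchical moves on $r$-hierarchically well-separated trees ($r$-HSTs);
2. a random embedding of the labels into trees;
3. a second embedding, for semi-metrics;
4. a derandomization by conditional expectations;
5. an iterative reweighting scheme that learns a small mixture of trees.

We replace the first part by a telescoping sum (Lemmas 4.1 and 4.2). This quickly gives both bounds for their algorithm (Theorem 5.3). More importantly, the sum telescopes in any acyclic graph of subproblems. We can thus solve one Potts problem for each label and each scale, and choose a hierarchy only in the analysis, with the optimal labeling in hand. Parts 3, 4 and 5 disappear, and a single counting estimate (Lemma 5.1) is all that remains of part 2.

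The result is Theorem 5.4, a deterministic bound that implies both of the stated ones. Its complete proof consists of the three lemmas and § 5.3. The only outside fact we use is that a submodular expansion move is an $st$-MINCUT problem.

## 2 Related Work

Guarantees for metric labeling come from two families of methods: rounding and move making. Kleinberg and Tardos [10] round a linear programming (LP) relaxation on the trees of Bartal [2]. With the embedding of Fakcharoenphol *et al.* [9] this gives $O(\log H)$; see also [6]. Archer *et al.* [1] obtain $O(\log N)$, again by LP rounding. Lemma 5.1 is the random order argument of Călinescu *et al.* [4], summed over scales as in [9], and Theorem 5.2 is the argument of [9] with $\gamma$ carried along. We prove both for completeness and claim no novelty for them.

Move making bounds go back to Boykov *et al.* [3], who compare a local minimum of $\alpha$-expansion with the optimum on each label class. Lemma 4.1 is a form of this comparison, and its conclusion is related to the dual feasibility conditions of [12]. The hierarchical algorithm is due to [14]. The proofs for [14] are deferred to a technical report that we have not consulted, so the list in § 1 follows the published paper.

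Later analyses treat hierarchical costs [7], moves that mimic rounding procedures [13], and higher order potentials [8]. The constant penalty for disagreeing subproblems, which we use in § 5.3, appears in [8]. All of these analyses run the algorithm on a hierarchy fixed in advance, so a logarithmic bound for general metrics requires sampling or learning hierarchies. To our knowledge, the telescoping argument over overlapping subproblems, which removes this step, is new.

## 3 Preliminaries

Let $\mathcal V$ be a set of $N$ variables, $\mathcal E$ a set of edges $ab$ with weights $w_{ab}\ge0$, and $\mathcal L$ a set of $H\ge2$ labels. A labeling $f:\mathcal V\to\mathcal L$ has energy $Q(f)=U(f)+P(f)$, where

$$U(f)=\sum_{a\in\mathcal V}\theta_a(f(a)),\qquad P(f)=\sum_{ab\in\mathcal E}w_{ab}\,d(f(a),f(b)).$$

The unary potentials $\theta_a$ are arbitrary. The distance $d$ is a semi-metric: it is symmetric, zero on the diagonal and positive elsewhere. As in [14], $\gamma\ge1$ is a number such that

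$$|d(i,l)-d(j,l)|\le\gamma\,d(i,j)\qquad\text{for all } i,j,l\in\mathcal L. \tag{1}$$

Metrics are the case $\gamma=1$. For $S\subseteq\mathcal V$, we write $w(\partial S)$ for the total weight of the edges with exactly one end in $S$.

An algorithm has *approximation bound* $B\geq 1$ if its output $f$ satisfies

$$Q(f)\le U(g)+B\,P(g)\qquad\text{for every labeling } g.$$

For non-negative unary potentials this implies $Q(f)\le B\min_gQ(g)$.

An $\alpha$-expansion move gives the label $\alpha$ to some set of variables. For pairwise potentials $\phi_{ab}$, the best such move can be found by one $st$-MINCUT [3, 11] provided that

$$\phi_{ab}(i,j)+\phi_{ab}(\alpha,\alpha)\le\phi_{ab}(i,\alpha)+\phi_{ab}(\alpha,j)\qquad\text{for all } i,j. \tag{2}$$

This holds for Potts potentials, that is, non-negative multiples of $[i\ne j]$. The $\alpha$-expansion algorithm makes improving moves until none is left. As in [14], we run it to convergence and do not bound the number of moves.

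## 4 The $r$-HST Metric Labeling Problem

We first recall the algorithm of [14] for trees. We then prove two lemmas that make no reference to trees, and deduce its bound.

### 4.1 The Hierarchical Algorithm

An $r$-HST, for $r>1$, is a rooted tree whose leaves are the labels. All edges from a node $p$ to its children have a common length $\ell_p$, and $\ell_c\le\ell_p/r$ for each non-leaf child $c$. Let $d^t$ be the path metric of the tree, and define $Q^t$ and $P^t$ using $d^t$ in place of $d$. By summing a geometric series, any two labels $i,j$ below $p$ satisfy

$$d^t(i,j)\le\frac{2r}{r-1}\,\ell_p. \tag{3}$$

The algorithm computes a labeling $f^p$ at each node, from the leaves upwards, and returns the one at the root. Leaf $i$ carries the constant labeling $i$. At an internal node $p$, each variable $a$ selects a child $x(a)$ and takes the label $f^p(a)=f^{x(a)}(a)$. The selection $x$ is found by running $\alpha$-expansion on the energy $Q^t(f^p)$.

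The pairwise potentials of this selection problem are $\phi_{ab}(i,j)=w_{ab}d^t(f^i(a),f^j(b))$, and they satisfy (2). If $\alpha\in\{i,j\}$, the two sides are equal. Otherwise both tree paths on the right pass through $p$. The right side is then $w_{ab}$ times the sum of the distances from the four labels to $p$, which bounds the left side.

At convergence, therefore, overwriting $f^p$ with a child's labeling on any set of variables cannot lower $Q^t$.

### 4.2 The Telescoping Argument

Define the *share* of variable $a$ in the energy of $f$ as

$$q_a(f)=\theta_a(f(a))+\frac12\sum_{b:\,ab\in\mathcal E}w_{ab}\,d(f(a),f(b)).$$

The shares sum to $Q(f)$, and the share of $a$ under the constant labeling $i$ is $\theta_a(i)$. For $\lambda\ge0$, write $f\preceq_\lambda h$ if

$$\sum_{a\in S}\bigl(q_a(f)-q_a(h)\bigr)\le\lambda\,w(\partial S)\qquad\text{for all } S\subseteq\mathcal V.$$

**Lemma 4.1:** Suppose that overwriting $f$ with $h$ on a set of variables never lowers the energy, and that $d(h(a),f(b))\le\lambda$ for all $a,b$. Then $f\preceq_\lambda h$.

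*Proof.* Let $f'$ equal $h$ on $S$ and $f$ elsewhere. Then

$$\sum_aq_a(f)\le Q(f')\le\sum_{a\in S}q_a(h)+\sum_{a\notin S}q_a(f)+\lambda\,w(\partial S),$$

because the two sums on the right pay for all unary terms and all edges outside $\partial S$, and the last term pays for $\partial S$. Cancel the terms with $a\notin S$. ∎

**Lemma 4.2:** Consider a directed acyclic graph in which each node $p$ carries a labeling $f^p$, and each arc $(p,c)$ has a length $\lambda_{pc}$ with $f^p\preceq_{\lambda_{pc}}f^c$. Fix a node $o$ and a labeling $g$. For each variable $a$, let $\Pi_a$ be a path from $o$ to a node carrying the constant labeling $g(a)$. Then

$$Q(f^o)\le U(g)+\sum_{ab\in\mathcal E}w_{ab}\,\lambda(\Pi_a\triangle\Pi_b),$$

where $\lambda(\Pi_a\triangle\Pi_b)$ is the total length of the arcs lying on exactly one of the two paths.

*Proof.* Let $S_{pc}$ be the set of variables whose path uses the arc $(p,c)$. Telescope $q_a(f^o)-\theta_a(g(a))$ along $\Pi_a$ and sum over $a$:

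$$Q(f^o)-U(g)=\sum_{(p,c)}\ \sum_{a\in S_{pc}}\bigl(q_a(f^p)-q_a(f^c)\bigr)\le\sum_{(p,c)}\lambda_{pc}\,w(\partial S_{pc}).$$

An edge $ab$ lies in $\partial S_{pc}$ exactly when $(p,c)\in\Pi_a\triangle\Pi_b$. ∎

Theorem 4.1 of [14] follows at once.

**Theorem 4.3:** For $r$-HST metric labeling, the algorithm of § 4.1 has approximation bound $2r/(r-1)$.

*Proof.* Apply the lemmas to $Q^t$. By (3) and Lemma 4.1, we may take $\lambda_{pc}=\frac{2r}{r-1}\ell_p$. Let $\Pi_a$ be the path from the root to the leaf $g(a)$. Then $\Pi_a\triangle\Pi_b$ is the tree path between $g(a)$ and $g(b)$, so $\lambda(\Pi_a\triangle\Pi_b)=\frac{2r}{r-1}d^t(g(a),g(b))$. ∎

## 5 The Semi-Metric Labeling Problem

General distances require one further estimate. We use it in § 5.2 to bound the algorithm of [14], and independently in § 5.3 to dispense with trees. By rescaling $d$ and $w$, assume that $1\le d(i,j)\le2^\delta$ for all $i\ne j$, where $\delta\ge1$ is an integer.

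### 5.1 Choosing Random Centers

Put a set $K\subseteq\mathcal L$ in uniformly random order. For $i\in K$ and $R\ge0$, the *center* $\sigma_R(i)$ is the first label of $K$ within distance $R$ of $i$.

**Lemma 5.1 (after [4, 9]):** For all $i,j\in K$,

$$\int_0^\infty\Pr[\sigma_R(i)\ne\sigma_R(j)]\,dR\le\gamma\,(1+\ln|K|)\,d(i,j).$$

*Proof.* Number the labels of $K$ as $z_1,z_2,\dots$ by non-decreasing $\min\{d(i,z),d(j,z)\}$. Let $I_s$ be the closed interval between $d(i,z_s)$ and $d(j,z_s)$. By (1), its length is at most $\gamma d(i,j)$.

Suppose the two centers differ, and let $z_s$ be the earlier one in the random order. It is the first label in the union of the balls of radius $R$ about $i$ and $j$, and it lies in only one of them. Hence $R\in I_s$. Moreover, $z_s$ precedes $z_1,\dots,z_{s-1}$, since these also lie in the union, and this ordering has probability $1/s$. The integrand is therefore at most $\sum_s[R\in I_s]/s$. Integrating proves the claim. ∎

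### 5.2 Bounding the Mixture Algorithm

A *mixture* is a probability distribution over 2-HSTs with $d^t\ge d$. Its *distortion* is $\max_{i\ne j}\mathbb E\,d^t(i,j)/d(i,j)$.

The sampler of [9], used in [14], is as follows. Take $K=\mathcal L$, independently draw $\beta\in[1,2)$ with density $1/(\beta\ln2)$, and set $R_m=2^{m-1}\beta$. Level $\delta$ has the single cluster $\mathcal L$. For $m=\delta-1,\dots,0$, obtain level $m$ by splitting each cluster of level $m+1$ according to $\sigma_{R_m}$. Since $R_0<1$, level 0 consists of singletons. Joining each cluster of level $m\geq1$ to its children by edges of length $(1+\gamma)R_m/2$ gives a 2-HST. For semi-metrics, [14] performs a second round, applying the sampler again to the resulting tree metric.

**Theorem 5.2:** One round gives a mixture with distortion at most $12\gamma^2(1+\ln H)$. Two rounds give a mixture with distortion at most $144\gamma^2(1+\ln H)^2$.

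*Proof.* A cluster of level $m$ has diameter at most $(1+\gamma)R_m$. For $m<\delta$ this follows from (1), as the cluster lies within $R_m$ of its center. For the root it follows from $2^\delta\le2R_\delta$.

If the lowest cluster containing distinct labels $i,j$ has level $m+1$, then $\sigma_{R_m}(i)\ne\sigma_{R_m}(j)$ and

$$d(i,j)\le d^t(i,j)=(1+\gamma)(R_1+\dots+R_{m+1})\le8\gamma R_m.$$

The radius $R_m$ has density $1/(R\ln2)$ on $[2^{m-1},2^m)$. Summing over $m$ gives

$$\mathbb E\,d^t(i,j)\le\frac{8\gamma}{\ln2}\int_0^\infty\Pr[\sigma_R(i)\ne\sigma_R(j)]\,dR,$$

and Lemma 5.1 proves the first claim. The second round is applied to a metric, so it multiplies expected distances by at most $12(1+\ln H)$. ∎

The algorithm of [14] runs § 4.1 on each tree $t$ to obtain a labeling $f^t$. It then combines these labelings, starting from the best one and accepting only improvements. Its output thus satisfies $Q(f)\le Q(f^t)$ for every $t$.

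**Theorem 5.3:** Run on the trees of any mixture with distortion $D$, this algorithm has approximation bound $4D$. Run on one or more samples from the mixture, it has the same bound in expectation. For the mixtures above, the bound is $O(\log H)$ for metrics and $O((\gamma\log H)^2)$ for semi-metrics.

*Proof.* For each tree used and each labeling $g$, Theorem 4.3 with $r=2$ gives

$$Q(f)\le Q(f^t)\le Q^t(f^t)\le U(g)+4P^t(g).$$

Take expectations and use $\mathbb E\,P^t(g)\le D\,P(g)$. The last claim follows from Theorem 5.2. ∎

Two details of [14] deserve comment. First, its edge lengths are half the actual cluster diameters. This shortens our trees while still dominating $d$, and the bounds are unaffected: our check of (2) holds in any tree, and the lengths $\lambda_{pc}$ computed from the longer edges remain valid in Lemma 4.1.

Second, [14] makes the algorithm deterministic by learning a small mixture with the methods of [5, 9]. Theorem 5.3 applies to a learned mixture as to any other. We do not reprove those methods, because the next subsection obtains a deterministic guarantee without them.

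### 5.3 Removing the Mixture

Let $\bar d$ be the shortest path metric of the complete graph on $\mathcal L$ with edge lengths $d$. A standard observation is that

$$\bar d\le d\le\gamma\bar d. \tag{4}$$

Indeed, along a shortest path $i=z_0,\dots,z_n=j$, inequality (1) gives $d(i,z_s)-d(i,z_{s-1})\le\gamma d(z_{s-1},z_s)$, and we sum over $s$.

Let $M=\delta+1$. Form a graph with a node $(m,j)$ for each level $m\in\{0,\dots,M\}$ and each label $j$. For $m\ge1$, draw an arc from $(m,j)$ to $(m-1,i)$ whenever $\bar d(i,j)\le2^{m+1}$, and give it length $\lambda_m=\gamma2^{m+3}$. The algorithm is as follows.

- Let $f^{0,j}$ be the constant labeling $j$.
- For $m=1,\dots,M$ and each $j$, run $\alpha$-expansion with label set $\{i:\bar d(i,j)\le2^{m+1}\}$ on the Potts energy
$$\sum_aq_a\bigl(f^{m-1,x(a)}\bigr)+\lambda_m\sum_{ab\in\mathcal E}w_{ab}\,[x(a)\ne x(b)]. \tag{5}$$
With the resulting $x$, set $f^{m,j}(a)=f^{m-1,x(a)}(a)$.
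- Return the labeling of least energy among the $f^{M,j}$.

The algorithm is deterministic and solves $H(\delta+1)$ Potts problems, each with at most $H$ labels.

**Theorem 5.4:** This algorithm has approximation bound $96\gamma\,(1+\ln\min\{N,H\})$. In particular, the bound is $O(\log H)$ for metrics and $O((\gamma\log H)^2)$ for semi-metrics.

*Proof.* We check the hypothesis of Lemma 4.2 and then choose the paths.

*Arcs.* Every label used by $f^{m,j}$ lies within $\bar d$-distance $2^{m+1}+2^m+\dots+4<2^{m+2}$ of $j$. By (4), any two such labels are at $d$-distance at most $\lambda_m$. Hence

$$q_a(f^{m,j})\le q_a\bigl(f^{m-1,x(a)}\bigr)+\frac{\lambda_m}2\sum_{b:\,ab\in\mathcal E}w_{ab}\,[x(a)\ne x(b)].$$

The right side is the share of $a$ in the energy (5) under $x$. Its share in (5) under a constant labeling $i$ is $q_a(f^{m-1,i})$. Lemma 4.1, applied to (5) and these two labelings, therefore gives $f^{m,j}\preceq_{\lambda_m}f^{m-1,i}$ for every arc.

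*Paths.* Fix a labeling $g$ and let $K$ be the set of labels it uses, so that $|K|\le\min\{N,H\}$. Define random centers in $K$ using the metric $\bar d$, and independently draw each $R_m$ uniformly from $[2^{m-1},2^m)$. Let $\Pi_a$ visit the nodes

$$\bigl(m,\ \sigma_{R_m}(g(a))\bigr),\qquad m=M,\dots,0.$$

Consecutive centers are within $R_m+R_{m-1}\le2^{m+1}$ of each other, so this is a path. Since $R_M\ge2^\delta$, all paths start at $(M,z)$, where $z$ is the first label of $K$. Since $R_0<1$, the path $\Pi_a$ ends at $(0,g(a))$.

Each arc of $\Pi_a\triangle\Pi_b$ has an end at a level where the two paths visit different nodes. The arcs of the two paths that touch level $m$ have total length at most $2\lambda_m+2\lambda_{m+1}=96\gamma\,2^{m-1}$. As $R_m$ has density $1/2^{m-1}$, Lemma 5.1 for the metric $\bar d$ gives

$$\mathbb E\,\lambda(\Pi_a\triangle\Pi_b)\le96\gamma\int_0^\infty\Pr\bigl[\sigma_R(g(a))\ne\sigma_R(g(b))\bigr]\,dR\le96\gamma\,(1+\ln|K|)\,\bar d(g(a),g(b)).$$

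The output $f$ does not depend on the random choices, and $Q(f)\le Q(f^{M,z})$ for each of them. Taking expectations in Lemma 4.2 and using $\bar d\le d$, we obtain $Q(f)\le U(g)+96\gamma(1+\ln|K|)P(g)$. ∎

## 6 Discussion

We derived the bounds of Kumar and Koller from the local optimality of expansion moves, a telescoping sum and a harmonic sum. The first and last are the standard tools for two special cases, namely the Potts model [3] and 0-extension [4]. Our proof shows that the general problem needs little else.

Because the hierarchy in § 5.3 is chosen after the comparison labeling is fixed, only the labels that this labeling uses enter the logarithm. Move making therefore also matches the $O(\log N)$ guarantee of LP rounding [1], whereas the comparison with the LP in [14] assumes $H<N$. We have not optimized the constants, analyzed the practical variants in [14] (its Observation 5.4 and hard EM refinement), or tested the algorithm of § 5.3 experimentally.
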